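# Rank Saturation in Sparse Tensor Additive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensor additive regression (STAR) expands every additive component in $d$ B-splines of order $q$ and requires each coefficient tensor to have CP rank at most $R$. We ask how large $R$ must be when the components themselves, evaluated at a common point, form a tensor of rank $r$. The natural choice $R=r$ saturates: for generic smooth factors, its approximation error is of order $d^{-2}$ whatever the value of $q$. With $k=\lfloor R/r\rfloor$, the exact order is $\min(q,2k)$ for matrix covariates, but only $\min(q,k+1)$ for tensors with more than $R$ modes. For any number of modes, we also find the exact order when $R\le\max(2r+1,4)$. We then show that no choice of initialization or penalty level lets penalized alternating minimization escape this saturation. With cubic splines and at least three modes, the fitted ranks $r$, $2r$ and $3r$ give the rates $n^{-4/5}$, $n^{-6/7}$ and $n^{-8/9}$.

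## 1. Introduction

Brain scans, advertising logs and other multiway records are often used to predict a scalar outcome, and their effects need not be linear. For an $m$-way covariate $\mathcal X$, Hao et al. (2021) proposed the additive regression function
$$\mathcal T^*(\mathcal X)=\sum_{\boldsymbol j}f^*_{\boldsymbol j}(\mathcal X_{\boldsymbol j}),\qquad \boldsymbol j=(j_1,\dots,j_m).$$
Their STAR method expands each $f^*_{\boldsymbol j}$ in B-splines $\psi_1,\dots,\psi_d$. It collects the coefficients of $\psi_h$ in a tensor $\mathcal B_h$ and restricts every $\mathcal B_h$ to CP rank $R$. For components of smoothness $\kappa$, their error bound is $n^{-2\kappa/(2\kappa+1)}$ up to a logarithm. This bound assumes that a spline approximation of accuracy $d^{-\kappa}$ has coefficient tensors of rank $R$.

That assumption concerns a basis which changes with the sample size. Its basis-free counterpart is that the tensor $F(x)=(f^*_{\boldsymbol j}(x))_{\boldsymbol j}$ has a small rank $r$ for every $x$. This raises a question: *if $F$ has rank $r$, what accuracy can coefficient tensors of rank $R$ deliver?*

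In this paper, we show that the answer depends on the ratio of the two ranks and on the number of modes. Let $q$ be the spline order, let $k=\lfloor R/r\rfloor$, and define
$$
\alpha=\begin{cases}\min(q,\,2k), & m=2,\\ \min(q,\,\lceil 4k/3\rceil), & m=3,\\ \min(q,\,k+1), & m\ge4.\end{cases}\tag{1}
$$
We construct coefficient tensors of rank $R$ with error $O(d^{-\alpha})$. We prove that this order is exact for generic targets whenever
$$m=2,\qquad\text{or}\qquad \alpha=q,\qquad\text{or}\qquad R\le\max\{m-1,\ 2r+1,\ 4\}.\tag{2}$$
This includes the ranks $R\in\{2,3\}$ used in the simulations of Hao et al. (2021). Outside (2), we only place the order between $\alpha$ and $\min(q,2k)$.

The mechanism is as follows. An accurate B-spline coefficient behaves like an average of $F$ along an *imaginary* direction, and each node of a quadrature rule for this average costs rank $r$. Matrices can use Gaussian quadrature with imaginary nodes, since matrix rank does not depend on the field. Real CP rank does depend on the field, and with many modes nothing beats real nodes.

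We then turn to estimation. Under (2), every fit produced by a block update of the STAR algorithm satisfies, with probability tending to one,
$$\|\hat{\mathcal T}-\mathcal T^*\|_2^2\ \gtrsim\ \underbrace{d^{-2\alpha}}_{\text{rank bias}}+\underbrace{d/n}_{\text{statistical error}} .$$
The bound holds simultaneously over all penalty levels and initializations. The best attainable rate is $n^{-2\alpha/(2\alpha+1)}$, so the fitted rank limits how much smoothness the method can exploit.

### 1.1 Other related work

Zhou, Wong and He (2024) remarked that the meaning of the STAR rank constraint changes with the number of basis functions, which leaves the target class unclear. They studied a different model and did not quantify this effect.

The closest result in approximation theory is that of de Boor and Daniel (1974), who showed that splines with nonnegative coefficients may approximate a nonnegative function only to second order. Our approach shares their use of quasi-interpolants (de Boor and Fix, 1973). Our constraint is non-convex and produces a whole scale of orders. The exponent $2k$ for matrices parallels the eigenvalue scaling of kernel matrices in the flat limit (Barthelmé and Usevich, 2021). Gaussian quadrature with complex nodes is classical; see Pozza, Pranić and Strakoš (2018).

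A binary form with distinct real roots has maximal real symmetric rank, a fact going back to Sylvester (see Comon and Ottaviani, 2012; Blekherman and Sinn, 2016). Lemma 5 uses the Rolle argument from that literature. Li (2026) studies the exact CP rank of real Hankel tensors and its additivity under direct sums. Our Hankel tensors are only partly specified, and our lower bounds must survive limits, under which CP rank can jump (de Silva and Lim, 2008). We obtain them by adapting the substitution method (Bürgisser, Clausen and Shokrollahi, 1997) and the eigenvalue test for real pencils (ten Berge, 1991).

### 1.2 Notations and structure

We write $\circ$ for the outer product and $\|\cdot\|_F$ for the Frobenius norm. Rank means real CP rank. The population and empirical $L_2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$. The dimensions, $m\ge2$, $q\ge2$, $R\ge r$, the design and the target are fixed. Constants in $\lesssim$ and $\asymp$ may depend on them and on the noise level, but not on $n$ or $d$. Bounds are understood for all sufficiently large $d$.

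Section 2 describes the model, and Section 3 constructs the approximations. Section 4 states the main results. All proofs are in the appendix.

## 2. Pointwise Low-Rank Additive Model

We observe independent samples $y_i=\mathcal T^*(\mathcal X_i)+\epsilon_i$, $i\le n$, with $\mathcal X_i\in[0,1]^{p_1\times\cdots\times p_m}$. Let $M$ be the centered cardinal B-spline of order $q$, so that $q=4$ is the cubic case. For $d\ge q$ and $h=1,\dots,d$, put
$$\delta=\frac1{d-q+1},\qquad t_h=(h-q/2)\delta,\qquad \psi_h(x)=M\Big(\frac{x-t_h}{\delta}\Big).$$
Let $\Psi_h(\mathcal X)$ be the tensor with entries $\psi_h(\mathcal X_{\boldsymbol j})$. The STAR class and its approximation error are
$$\mathcal M_{d,R}=\Big\{\mu+\sum_{h=1}^d\langle\mathcal B_h,\Psi_h(\cdot)\rangle:\ \mu\in\mathbb R,\ \operatorname{rank}\mathcal B_h\le R\Big\},\qquad \Delta_d=\inf_{\mathcal T\in\mathcal M_{d,R}}\|\mathcal T-\mathcal T^*\|_2 .$$
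The intercept makes our lower bounds valid for centered bases too. Our construction takes $\mu=0$.

**Condition 1 (Design).** The joint density of $\mathcal X$ lies between two positive constants on the unit cube.

**Condition 2 (Smooth Factors).** There are $C^q$ curves $u_{ls}:[0,1]\to\mathbb R^{p_l}$ such that
$$F(x)=\sum_{s=1}^r u_{1s}(x)\circ\cdots\circ u_{ms}(x).$$

We extend the factors beyond $[0,1]$ by their Taylor polynomials of degree $q$ at the endpoints.

**Remark 1.** Pointwise low rank is forced by the STAR model. Suppose that splines $\sum_h\mathcal B_h\psi_h$ with $\operatorname{rank}\mathcal B_h\le R$ converge in $L_2$ to a continuous $F$ as $d\to\infty$. The splines $\sum_hF(t_h)\psi_h$ also converge to $F$, so Lemma 4(i) gives $\delta\sum_h\|\mathcal B_h-F(t_h)\|_F^2\to0$. Hence every $F(x)$ is a limit of tensors of rank at most $R$.

A lower bound must exclude special targets, such as those whose factors vary in only one mode.

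**Condition 3 (General Position).** There are points $\tau_0,\dots,\tau_{R+1}\in(0,1)$ with the following properties.

1. The vectors $u_{1s}^{(a)}(\tau_b)$, for $s\le r$, $0\le a<q$ and $0\le b\le R+1$, are linearly independent.
2. For each $l\ge2$ and each $b$, the vectors $u_{ls}^{(a)}(\tau_b)$, for $s\le r$ and $0\le a<q$, are linearly independent.

**Remark 2.** Suppose $p_1\ge(R+2)rq$ and $p_l\ge rq$ for $l\ge2$. By Hermite interpolation, Condition 3 then holds on an open dense set of $C^q$ factors. An example with $r=1$ is $f^*_{\boldsymbol j}(x)=x^{j_1+\cdots+j_m}$. For a sparse target, these dimension counts apply to the active coordinates.

## 3. Construction

Let $S$ be a sum of $q$ independent centered logistic variables of scale $1/(2\pi)$. Its characteristic function is $\{(v/2)/\sinh(v/2)\}^q$. For a polynomial $g$ in the variable $x$, define
$$\Lambda(g)=\mathbb E\,g(\mathrm iS).$$
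By symmetry, $\Lambda$ is real on real polynomials and vanishes on odd ones. Also $\Lambda(x^2)=-q/12$. Lemma 4 shows that the coefficient tensors
$$\mathcal Q_h=\sum_{a<q}\Lambda(x^a)\,\delta^a\,\frac{F^{(a)}(t_h)}{a!}\tag{3}$$
achieve the full order $q$. We lower their rank by replacing $\Lambda$ with a quadrature rule.

Let $\pi_e$ be the monic orthogonal polynomial of degree $e$ for the law of $S$, and put $P_e(x)=\mathrm i^e\pi_e(x/\mathrm i)$. Then $P_e$ is real, and $\Lambda(P_eg)=0$ whenever $\deg g<e$. Its zeros are simple. They form $\lfloor e/2\rfloor$ imaginary conjugate pairs, together with $0$ when $e$ is odd.

**Algorithm 1 (Low-rank coefficients by quadrature).**

1. Choose a node polynomial $W$.
   - If $m=2$, take $W=P_k$.
   - If $m=3$, take $P_{2b}$ for $k=3b$, take $P_{2b+1}$ for $k=3b+1$, and take $P_{2b+2}+cP_{2b+1}$ with a large constant $c$ for $k=3b+2$.
   - If $m\ge4$, take $W$ of degree $k$ with distinct real zeros and $\Lambda(W)=0$.
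2. Let $z_i$ be the zeros of $W$. Let $\omega_i$ be the value of $\Lambda$ at the $i$-th Lagrange polynomial of these nodes.
3. With $U^h_{ls}(z)=\sum_{a<q}u_{ls}^{(a)}(t_h)(\delta z)^a/a!$, output
$$\mathcal B_h=\sum_i\omega_i\sum_{s=1}^rU^h_{1s}(z_i)\circ\cdots\circ U^h_{ms}(z_i).$$

**Proposition 1.** Under Condition 2, Algorithm 1 is well defined. Its outputs are real tensors of rank at most $kr$, and
$$\sup_{x\in[0,1]}\Big\|F(x)-\sum_h\mathcal B_h\psi_h(x)\Big\|_F\lesssim d^{-\alpha}.$$

A coordinate that vanishes identically in $u_{ls}$ also vanishes in $U^h_{ls}$. The construction therefore preserves group sparsity.

## 4. Theory

We first determine the approximation power of the STAR class. We then derive the consequences for its estimator.

### 4.1 A general saturation property

**Theorem 1 (Rank Saturation).** Suppose Conditions 1–3 hold. Then
$$d^{-\min(q,2k)}\lesssim\Delta_d\lesssim d^{-\alpha}.$$
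If (2) also holds, then $\Delta_d\asymp d^{-\alpha}$.

For a rank-one target, the exact order is the smaller of $q$ and the entry in the following table.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| $m=2$ | 2 | 4 | 6 | 8 |
| $m=3$ | 2 | 3 | 4 | 6 |
| $m\ge4$ | 2 | 3 | 4 | 5 |

For general $r$, the smallest rank that preserves the full order $q$ for matrices is $\lceil q/2\rceil r$. The smallest rank that preserves it for every number of modes is $(q-1)r$.

**Remark 3.** Theorem 1 settles all cases with $r=1$ and $q\le6$. For cubic splines, it leaves open only the range $2r+2\le R<3r$ with $3\le m\le R$, which requires $R\ge8$. We do not know whether (1) is exact outside (2).

The additional loss for $m\ge3$ is specific to real CP rank.

**Corollary 1.** Suppose Conditions 1–3 hold. Replace the constraint on the real tensors $\mathcal B_h$ by "complex CP rank at most $R$", or by "all Tucker ranks at most $R$". Then $\Delta_d\asymp d^{-\min(q,2k)}$ for every $m\ge2$.

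### 4.2 Application to the STAR estimator

**Condition 4 (Gaussian Noise).** The errors are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the covariates.

**Definition 1 (Shrinkage fit).** A function $\hat{\mathcal T}\in\mathcal M_{d,R}$ with coefficients $\hat{\mathcal B}_h$ is a *shrinkage fit* if
$$\sum_{i=1}^n\big(y_i-\hat{\mathcal T}(\mathcal X_i)\big)\big\langle\hat{\mathcal B}_h,\Psi_h(\mathcal X_i)\big\rangle\ge0\quad\text{for every }h.\tag{4}$$

**Remark 4.** The STAR algorithm repeatedly minimizes squared loss plus a group lasso penalty over the CP factors of one mode, holding the others fixed. Every such update is a shrinkage fit. To see this, multiply the updated factors of $\hat{\mathcal B}_h$ by $\theta\in[0,1]$. The penalty does not increase, so the loss cannot decrease. Differentiating at $\theta=1$ gives (4). The same argument covers lasso, ridge and zero penalties.

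**Theorem 2.** Suppose Conditions 1–4 and (2) hold.

(a) There are constants $c,d_0>0$ such that, with probability tending to one, every shrinkage fit with $d_0\le d\le n/(\log n)^2$ satisfies
$$\|\hat{\mathcal T}-\mathcal T^*\|_2^2\ \ge\ c\Big(d^{-2\alpha}+\frac dn\Big)\ \ge\ c\,n^{-2\alpha/(2\alpha+1)}.$$

(b) Let $d\asymp n^{1/(2\alpha+1)}$. If the empirical risk of $\hat{\mathcal T}\in\mathcal M_{d,R}$ is within $1/n$ of its infimum over $\mathcal M_{d,R}$, then
$$\|\hat{\mathcal T}-\mathcal T^*\|_2^2=O_p\big(n^{-2\alpha/(2\alpha+1)}\big).$$

Part (a) holds on a single event. It therefore allows the penalty, the initialization, the stopping time and $d$ to be chosen from the data. One unpenalized block update turns the estimator in (b) into a shrinkage fit without raising its empirical risk, so the rate in (a) is sharp.

**Remark 5.** For $R=r$ we have $\alpha=2$, and the best rate is $n^{-4/5}$ however smooth the target is. The usual choice $d\asymp n^{1/(2\kappa+1)}$ does worse when $\kappa>2$, since its squared error is at least of order $n^{-4/(2\kappa+1)}$. For $\kappa=q=4$ this is $n^{-4/9}$, compared with the classical $n^{-8/9}$. This does not contradict Hao et al. (2021). It shows that their assumption on the coefficients fails at $R=r$ for generic targets of rank $r$.

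**Remark 6.** The same parameter vectors $\beta_{lhs}$ can be combined without saturation. By Lemma 4(ii), applied to each factor, curves of the form
$$\sum_{s=1}^r\Big(\sum_h\beta_{1hs}\psi_h\Big)\circ\cdots\circ\Big(\sum_h\beta_{mhs}\psi_h\Big)$$
approximate $F$ to order $d^{-q}$. The loss in STAR comes from taking outer products before summing over $h$.

## Appendix

Sections A1–A4 prove the main results. Section A5 proves the properties of B-splines that they use.

### A1. Proof of Proposition 1

Let $W$ be a real polynomial of degree $e$ with simple zeros, and suppose $\Lambda(Wg)=0$ for $\deg g<e'$. Division by $W$ shows that
$$\sum_i\omega_ig(z_i)=\Lambda(g)\quad\text{for }\deg g<e+e'.$$
Conjugate nodes have conjugate weights, so $\mathcal B_h$ is real. We check the three choices of $W$.

For $m=2$, we have $e+e'=2k$. The matrix $\mathcal B_h$ has rank at most $kr$ over $\mathbb C$, and hence over $\mathbb R$.

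For $m=3$, the three cases give $e+e'=4b$, $4b+2$ and $4b+3$, each equal to $\lceil4k/3\rceil$. The nodes consist of $b$ conjugate pairs and $k-3b$ real points. In the last case this holds for large $c$, because $2b+1$ zeros approach the simple zeros of $P_{2b+1}$ and the remaining zero tends to infinity. A real node costs rank $r$. A conjugate pair costs at most $3r$, by Gauss's identity for $u=u'+\mathrm iu''$, $v=v'+\mathrm iv''$ and $w=w'+\mathrm iw''$:
$$\operatorname{Re}(u\circ v\circ w)=u'\circ v'\circ(w'+w'')+u''\circ v''\circ(w''-w')-(u'+u'')\circ(v'+v'')\circ w''.$$

For $m\ge4$, consider $\Lambda\big(\prod_{i\le k}(z_i-x)\big)$ on the convex set $z_1<\dots<z_k$. Its highest-degree term is $z_1\cdots z_k$, so it takes both signs and has a zero. This gives $W$, with $e+e'=k+1$ and rank at most $kr$.

Finally, the coefficient of $z^a$ in $\sum_sU^h_{1s}(z)\circ\cdots\circ U^h_{ms}(z)$ is $O(\delta^a)$ uniformly in $h$. For $a<q$ it equals $\delta^aF^{(a)}(t_h)/a!$. Thus $\mathcal B_h-\mathcal Q_h=O(\delta^\alpha)$, and Lemma 4(ii) completes the proof. ∎

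### A2. Proof of Theorem 1

The upper bound is Proposition 1. For the lower bounds, we must allow for the fact that a regression function determines its components only up to constants.

Let $\mathcal T\in\mathcal M_{d,R}$ have coefficients $\mathcal B_h$ and error $\eta=\|\mathcal T-\mathcal T^*\|_2$. Put $G=\sum_h\mathcal B_h\psi_h$ and $\mathcal C=\int_0^1(G-F)$. Under the uniform design, the variance of $\mathcal T-\mathcal T^*$ is $\int_0^1\|G-F-\mathcal C\|_F^2$. Condition 1 and Lemma 4 therefore give
$$\int_0^1\|G-F-\mathcal C\|_F^2\lesssim\eta^2,\qquad \delta\sum_h\|\mathcal B_h-\mathcal Q_h-\mathcal C\|_F^2\lesssim\eta^2+\delta^{2q}.\tag{A1}$$

The key lemma removes $\mathcal C$ and reduces the problem to an algebraic one. Let $\mathbb V$ be the space of $r$-tuples $g=(g_1,\dots,g_r)$ of real polynomials of degree less than $q$, with $\deg g=\max_s\deg g_s$. Let $\mathbf 1_s$ be the tuple with the constant $1$ in position $s$ and zeros elsewhere, and let $\mathbf 1=\sum_s\mathbf 1_s$.

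**Lemma 1.** Let $\nu\le q-1$, and suppose $\liminf_d d^\nu\Delta_d=0$. Then there is a sequence of forms
$$Y(g^1,\dots,g^m)=\sum_{j=1}^R\phi_{1j}(g^1)\cdots\phi_{mj}(g^m),$$
with real linear functionals $\phi_{lj}$ on $\mathbb V$, such that
$$Y(g^1,\dots,g^m)\to\sum_{s=1}^r\Lambda(g^1_s\cdots g^m_s)\qquad\text{whenever }\sum_l\deg g^l\le\nu.\tag{A2}$$

*Proof.* Take a sequence of approximants with $\eta=o(\delta^\nu)$. Choose small closed intervals $I_b$ around the points $\tau_b$. We may assume that Condition 3 persists when each $\tau_b$ moves in $I_b$, with smallest singular values bounded below.

Each $I_b$ contains $\gtrsim1/\delta$ of the points $t_h$. By (A1), it contains a point $t_{h_b}$ with $\mathcal B_{h_b}-\mathcal Q_{h_b}-\mathcal C=o(\delta^\nu)$. Subtracting the case $b=0$ gives
$$\mathcal B_{h_b}-\mathcal Q_{h_b}-\mathcal B_{h_0}+\mathcal Q_{h_0}=o(\delta^\nu),\qquad 1\le b\le R+1.\tag{A3}$$

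Let $E$ have an orthonormal basis $\mathbf e_{sa}$, for $s\le r$ and $a<q$. Let $\iota_b$ embed $E$ as the $b$-th summand of $E^{R+1}$. Condition 3 provides a uniformly bounded linear map $L:\mathbb R^{p_1}\to E^{R+1}$ with
$$Lu^{(a)}_{1s}(t_{h_0})=0,\qquad Lu^{(a)}_{1s}(t_{h_b})/a!=\iota_b\mathbf e_{sa}\quad(b\ge1).$$
Let $\Pi$ be the orthogonal projection onto the span of the images under $L$ of the mode-1 fibers of $\mathcal B_{h_0}$. Then
$$\sum_{b=1}^{R+1}\|\Pi\iota_b\|_F^2=\operatorname{rank}\Pi\le R,$$
so some $b$ satisfies $\|\Pi\iota_b\|_F^2\le R/(R+1)$. For this $b$, the map $(I-\Pi)\iota_b$ has a left inverse $K$ of norm at most $\sqrt{R+1}$.

Put $A_1=K(I-\Pi)L$. Acting on the first mode, $A_1$ annihilates both $\mathcal B_{h_0}$ and $\mathcal Q_{h_0}$. It sends $u^{(a)}_{1s}(t_{h_b})/a!$ to $\mathbf e_{sa}$. For $l\ge2$, choose uniformly bounded maps $A_l$ sending $u^{(a)}_{ls}(t_{h_b})/a!$ to $\mathbf e_{sa}$.

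Apply $A_1\otimes\cdots\otimes A_m$ to (A3). The image $\mathcal Y$ of $\mathcal B_{h_b}$ has rank at most $R$. By (3) and the Leibniz rule,
$$\mathcal Y=\sum_s\sum_{|\boldsymbol a|<q}\Lambda(x^{|\boldsymbol a|})\,\delta^{|\boldsymbol a|}\,\mathbf e_{sa_1}\circ\cdots\circ\mathbf e_{sa_m}+o(\delta^\nu),\qquad|\boldsymbol a|=\sum_la_l.$$
Define $Y$ by pairing with $\mathcal Y$, after identifying $x^a\mathbf 1_s$ with $\delta^{-a}\mathbf e_{sa}$ in every mode. This gives (A2). ∎

By multilinearity, (A2) also holds for convergent sequences of arguments, provided they obey fixed degree bounds with sum at most $\nu$. We pass to subsequences freely and suppress the sequence index.

Call a nonzero real polynomial *real-rooted* if it has no nonreal zero. Nonzero constants are included. By Hurwitz's theorem, a nonzero limit of real-rooted polynomials of bounded degree is real-rooted.

For a real functional $\Lambda'$ on polynomials, put $H_e(\Lambda')=\det[\Lambda'(x^{a+b})]_{0\le a,b<e}$. We have $H_e(\Lambda)\ne0$ for every $e$, because $\Lambda(x^{a+b})=\mathrm i^a\mathrm i^b\,\mathbb ES^{a+b}$ and $S$ has a density.

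**Lemma 2.** Let $e\ge3$, and suppose $H_e(\Lambda')H_{e-1}(\Lambda')\neq0$. Suppose that real trilinear forms $Y$ with $e$ product terms converge to $\Lambda'(g^1g^2g^3)$ whenever the three degrees sum to at most $2e-2$. Then some real-rooted $w$ of degree at most $e$ satisfies $\Lambda'(w)=\Lambda'(xw)=0$.

*Proof.* Put $D_e(z)=\det[\Lambda'((z-x)x^{a+b})]_{a,b<e}$. Column operations identify $D_e$ with the determinant whose rows are $(\Lambda'(x^{a+b}))_{0\le b\le e}$ for $a<e$, followed by $(1,z,\dots,z^e)$. Hence $D_e$ has leading coefficient $H_e(\Lambda')$ and is $\Lambda'$-orthogonal to all polynomials of lower degree. The same holds with $e-1$ in place of $e$.

The polynomial $D(z)=\det[Y(x^a,x^b,z-x)]_{a,b<e}$ is a constant multiple of $\prod_j\phi_{3j}(z-x)$. It is therefore zero or real-rooted. The only value in this matrix that need not converge is $Y(x^{e-1},x^{e-1},x)$. Expanding in that entry gives $D=D'+cD''$, where $D'\to D_e$, $D''\to D_{e-1}$, and $c$ is a real sequence.

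Divide by $1+|c|$ and pass to a limit. We obtain a nonzero real-rooted combination $w$ of $D_e$ and $D_{e-1}$. Since $e-1\ge2$, it is orthogonal to $1$ and $x$. ∎

We now prove the lower bounds in six steps. In Steps Two to Six, we assume $\nu\le q-1$ and derive a contradiction from (A2). By Lemma 1, this proves $\Delta_d\gtrsim d^{-\nu}$.

**Step One: $\Delta_d\gtrsim d^{-q}$.** The curve $F$ is not a polynomial of degree less than $q$. Otherwise, Taylor's formula would place the mode-1 fibers of $F(\tau_1)\ne0$ in the span of the vectors $u_{1s}^{(a)}(\tau_0)$, contrary to Condition 3.

Hence some $|F^{(q)}_{\boldsymbol j}|$ is bounded below on an interval. Within each knot cell in that interval, the $q$-th difference of $(G-F-\mathcal C)_{\boldsymbol j}$ with step $\delta/(q+1)$ has magnitude $\gtrsim\delta^q$. Each such cell contributes $\gtrsim\delta^{2q+1}$ to the integral in (A1). Summing over the cells proves the claim.

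**Step Two: $\nu=2k$.** Consider the matrix with entries
$$Y(x^a\mathbf 1_s,\ x^b\mathbf 1_{s'},\ \mathbf 1,\dots,\mathbf 1),\qquad a,b\le k,\quad s,s'\le r.$$
It has rank at most $R$. Its limit is block diagonal, with $r$ nonsingular blocks of size $k+1$. This is impossible, since $r(k+1)>R$.

Steps One and Two prove $\Delta_d\gtrsim d^{-\min(q,2k)}$. They settle the cases $m=2$, $k=1$ and $\alpha=q$.

**Step Three: $m\ge R+1$ and $\nu=k+1$.** We eliminate the $j$-th term by using the $j$-th mode. Let $s(j)$ maximize $|\phi_{jj}(\mathbf 1_s)|$ over $s$. Along a subsequence, $s(j)$ is constant. Since $R<r(k+1)$, there is an $s$ for which $J=\{j:s(j)=s\}$ has at most $k$ elements. Choose the arguments as follows.

- For $j\in J$, take $g^j=\ell_j\mathbf 1_s$, where $\ell_j$ has degree at most one and unit coefficient norm, and $\phi_{jj}(g^j)=0$.
- For $j\le R$ outside $J$, take $g^j=\mathbf 1_s-c_j\mathbf 1_{s(j)}$, with $|c_j|\le1$ and $\phi_{jj}(g^j)=0$.
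- Take $g^{R+1}=v\mathbf 1_s$ with $v\in\{1,x\}$, and take $\mathbf 1_s$ in any remaining mode.

Every term of $Y$ vanishes, and the total degree is at most $k+1$. Along a subsequence, the $c_j$ converge and $\ell_j\to\bar\ell_j\ne0$. Then (A2) gives $\Lambda(v\prod_{j\in J}\bar\ell_j)=0$ for $v=1$ and $v=x$. This contradicts Lemma 5.

**Step Four: $m\ge3$, $r\ge2$, $R\le2r+1$ and $\nu=3$.** After adding zero terms, we may assume that $Y$ has $2r+1$ terms. Let $\mathbb V_1$ be the $2r$-dimensional space of tuples of degree at most one. For $g\in\mathbb V_1$, let $D(g)$ be the determinant of $Y(\cdot,\cdot,g,\mathbf 1,\dots,\mathbf 1)$ on $\mathbb V_1\times\mathbb V_1$. By (A2), $D(g)\to\prod_sN(g_s)$, where
$$N(c_0+c_1x)=H_2\big(\Lambda((c_0+c_1x)\,\cdot\,)\big)=-\frac q{12}\Big(c_0^2+\frac q{12}c_1^2\Big).$$

Choose a hyperplane of $\mathbb V_1$ on which $\phi_{3,2r+1}$ vanishes. On it, $D$ is a constant multiple of $\prod_{j\le2r}\phi_{3j}$. So $D$ is zero or real-rooted along every real line in that hyperplane. The hyperplanes converge to some $\mathbb H$, and the limit $\prod_sN(g_s)$ has the same property on $\mathbb H$.

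No component $g_s$ vanishes identically on $\mathbb H$, since $\mathbb H$ has codimension one. Because $r\ge2$, some component $g_{s_1}$ ranges over all polynomials of degree at most one. Choose $g\in\mathbb H$ with all components nonzero, and $g'\in\mathbb H$ with $g'_{s_1}$ independent of $g_{s_1}$. Then $\prod_sN(g_s+zg'_s)$ is a nonzero polynomial in $z$ whose factor with index $s_1$ has nonreal zeros. This is a contradiction.

The only cases of (2) that remain have $r=1$ and $(m,R)\in\{(3,3),(3,4),(4,4)\}$.

**Step Five: $r=1$, $m=3$, $R\in\{3,4\}$ and $\nu=2R-2$.** Note that $2R-2=\lceil4R/3\rceil$ for these ranks. Lemma 2, with $\Lambda'=\Lambda$ and $e=R$, gives a real-rooted $w$ with $\Lambda(w)=\Lambda(xw)=0$. Its degree is at most $R\le2R-3\le q-2$. This contradicts Lemma 5.

**Step Six: $r=1$, $m=R=4$ and $\nu=5$.** For every $l$ and $j$, choose $\ell_{lj}$ of degree at most one and unit norm with $\phi_{lj}(\ell_{lj})=0$. We may assume that all of them converge. We claim that every limit is $\pm x$.

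Let $\ell=c_0-c_1x$ be the limit of $\ell_{lj}$, and put $\Lambda'=\Lambda(\ell\,\cdot\,)$. Inserting $\ell_{lj}$ in mode $l$ leaves a trilinear form with three terms. It converges to $\Lambda'(g^1g^2g^3)$ up to total degree four. Also $H_2(\Lambda')=N(\ell)\ne0$. If $H_3(\Lambda')\ne0$, then Lemma 2 gives a polynomial $w$ for which $\ell w$ contradicts Lemma 5. Hence $H_3(\Lambda')=0$.

Write $P_3=x(x^2+\gamma^2)$ with $\gamma>0$. The determinant formula in the proof of Lemma 2, applied to $\Lambda$ and homogenized, gives
$$H_3(\Lambda')=H_3(\Lambda)\,c_0\,(c_0^2+\gamma^2c_1^2).$$
Thus $c_0=0$, which proves the claim.

Next choose $g,g'$ of degree at most two and unit norm, with $\phi_{11}(g)=\phi_{12}(g)=0$ and $\phi_{23}(g')=\phi_{24}(g')=0$. For $v\in\{1,x\}$, the form $Y$ vanishes at
$$(g,\ell_{23},\ell_{34},v),\qquad(\ell_{11},g',\ell_{32},v),\qquad(g,g',1,1).$$
Put $\mu_a=\Lambda(x^a)$. By the first two identities, the limits of $g$ and $g'$ are $\Lambda$-orthogonal to $x^2$ and $x^3$. They are therefore nonzero multiples of $x^2-\mu_4/\mu_2$. The third identity then gives
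$$0=\Lambda\big((x^2-\mu_4/\mu_2)^2\big)=\mu_4\,(\mu_4/\mu_2^2-1).$$
This is false, because $\mu_4=\mathbb ES^4>(\mathbb ES^2)^2=\mu_2^2$. ∎

### A3. Proof of Corollary 1

Run Algorithm 1 with $W=P_k$. Its outputs are real and have complex CP rank at most $kr$, so their Tucker ranks are also at most $kr$. Section A1 gives the error $O(d^{-\min(q,2k)})$.

Under either constraint, the mode-1 fibers of each $\mathcal B_h$ span at most $R$ dimensions. With only this property, the proof of Lemma 1 yields forms of mode-1 rank at most $R$ that satisfy (A2). Steps One and Two of Section A2 then apply unchanged. ∎

### A4. Proof of Theorem 2

We use the following consequence of the matrix Chernoff inequality.

**Lemma 3** (Cohen, Davenport and Leviatan, 2013, Theorem 1). Let $V$ be a finite-dimensional function space in which $\|g\|_\infty^2\le K\|g\|_2^2$. There is an absolute constant $c>0$ such that, with probability at least $1-2\dim(V)e^{-cn/K}$,
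$$\tfrac12\|g\|_2^2\le\|g\|_n^2\le\tfrac32\|g\|_2^2\quad\text{for all }g\in V.\tag{A4}$$

Let $V_d$ be the space of all additive splines, with no rank constraint. Its dimension is $O(d)$. Write each element as a constant plus centered components, which are orthogonal under the uniform design. Lemma 4(i) and Condition 1 then give $K\lesssim d$. By a union bound, (A4) holds for all $V_d$ with $d\le n/(\log n)^2$, with probability tending to one. We condition on a design for which this is true.

*Proof of (a).* Let $\eta=\|\hat{\mathcal T}-\mathcal T^*\|_2$. Theorem 1 gives $\eta\gtrsim d^{-\alpha}$, so it remains to show $\eta^2\gtrsim d/n$. We may assume $d\ge n^{1/(2\alpha+1)}$ and $\eta^2\le d/n$. In particular, $\eta\to0$ uniformly over the fits under consideration.

**Step One: using the shrinkage property.** Comparing both functions with the spline defined by (3), and using (A4), gives
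$$\|\hat{\mathcal T}-\mathcal T^*\|_n\lesssim\eta+d^{-q}\lesssim\eta.$$
Define
$$\xi_h=\frac1n\sum_i\epsilon_i\Psi_h(\mathcal X_i),\qquad\mathcal E_h=\frac{\hat{\mathcal B}_h}{\|\hat{\mathcal B}_h\|_F},\qquad w_h=\max\{0,-\langle\xi_h,\mathcal E_h\rangle\},$$
with $\mathcal E_h=0$ if $\hat{\mathcal B}_h=0$. Let $g=\sum_hw_h\langle\mathcal E_h,\Psi_h\rangle$. By (4), (A4) and Lemma 4(i),
$$\sum_hw_h^2=-\langle\epsilon,g\rangle_n\le\langle\mathcal T^*-\hat{\mathcal T},g\rangle_n\lesssim\eta\,\Big(\frac1d\sum_hw_h^2\Big)^{1/2}.$$
Therefore
$$\eta^2\gtrsim d\sum_hw_h^2.\tag{A5}$$

**Step Two: an event that does not depend on the fit.** Choose $x_1,x_2\in(0,1)$ with $\|F(x_1)-F(x_2)\|_F=2\rho>0$. Around each $x_b$, choose an interval in $(0,1)$ of length at most $1/4$ on which $\|F-F(x_b)\|_F\le\rho/16$. Let $J_b$ be the set of indices $h$ with $t_h$ in that interval. Then $|J_b|\asymp d$.

Put $\zeta_h=\sqrt{nd}\,\xi_h$. The vector $(\zeta_h)_{h\in J_b}$ is centered Gaussian. For any tensors $\mathcal A_h$,
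$$\operatorname{Var}\sum_{h\in J_b}\langle\mathcal A_h,\zeta_h\rangle=\sigma^2d\,\Big\|\sum_{h\in J_b}\langle\mathcal A_h,\Psi_h\rangle\Big\|_n^2\asymp\sum_{h\in J_b}\|\mathcal A_h\|_F^2 .$$
Here we used (A4), Condition 1 and Lemma 4(i). For the lower bound, each additive component vanishes on at least half of $[0,1]$. Its variance under the uniform design is thus at least half its second moment.

Fix a finite $1/4$-net of the unit sphere of tensors. For $\mathcal E$ in the net, consider
$$\sum_{h\in J_b}\max\{0,\ 1-4\|\zeta_h+\mathcal E\|_F\}.$$
By the covariance bounds, its mean is $\gtrsim d$, and it is an $O(\sqrt d)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration shows that, except with probability $e^{-c'd}$,
$$\#\{h\in J_b:\|\zeta_h+\mathcal E\|_F\le1/4\}\gtrsim d.\tag{A6}$$
A union bound gives (A6) for both $b$, all net points and all $d\ge n^{1/(2\alpha+1)}$ in our range, with probability tending to one.

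**Step Three: conclusion.** Let $\mathcal C$ be the shift in (A1) for the fit $\hat{\mathcal T}$. For at least one $b$, the tensor $\mathcal A=F(x_b)+\mathcal C$ has norm at least $\rho$. By (A1) and $\mathcal Q_h=F(t_h)+O(\delta)$, all but $o(d)$ indices $h\in J_b$ satisfy $\|\hat{\mathcal B}_h-\mathcal A\|_F\le\rho/8$.

Choose a net point $\mathcal E$ within $1/4$ of $\mathcal A/\|\mathcal A\|_F$. These indices satisfy $\|\mathcal E_h-\mathcal E\|_F\le1/2$, so $\langle\mathcal E_h,\mathcal E\rangle\ge7/8$. By (A6), there are $\gtrsim d$ indices with
$$\langle\zeta_h,\mathcal E_h\rangle\le-\tfrac78+\tfrac14=-\tfrac58.$$
Hence $\sum_hw_h^2\gtrsim1/n$, and (A5) gives $\eta^2\gtrsim d/n$.

*Proof of (b).* Let $\mathcal T_d$ be the approximant from Proposition 1, and put $g=\hat{\mathcal T}-\mathcal T_d\in V_d$. Let $\Pi_n$ be the empirical projection onto $V_d$. Near-minimality gives
$$\|g\|_n^2\le2\|g\|_n\big(\|\mathcal T^*-\mathcal T_d\|_\infty+\|\Pi_n\epsilon\|_n\big)+1/n.$$
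Since $\mathbb E\|\Pi_n\epsilon\|_n^2\lesssim d/n$, we obtain $\|g\|_n^2=O_p(d^{-2\alpha}+d/n)$. The result follows from (A4) and the triangle inequality. ∎

### A5. Properties of B-splines

The first lemma collects classical facts.

**Lemma 4.**

(i) On $[0,1]$, we have $\sum_h\psi_h=1$ and $\int_0^1(\sum_hc_h\psi_h)^2\asymp\delta\sum_hc_h^2$.

(ii) For any $C^q$ curve $F$, the coefficients (3) satisfy $\sup_{[0,1]}\|F-\sum_h\mathcal Q_h\psi_h\|_F\lesssim\delta^q$.

(iii) $\Lambda\big((z-x)^{q-1}\big)=\Omega(z)$, where $\Omega(z)=\prod_{a=1}^{q-1}(z+q/2-a)$.

*Proof.* The identity of Marsden (1970) states that
$$(z-y)^{q-1}=\sum_{i\in\mathbb Z}\Omega(z-i)M(y-i).$$
Define $\tilde\Lambda$ on polynomials of degree less than $q$ by $\tilde\Lambda((z-x)^{q-1})=\Omega(z)$. For every such polynomial $g$, it follows that
$$g(y)=\sum_i\tilde\Lambda\big(g(i+\cdot)\big)M(y-i).\tag{A7}$$
In particular, the $q$ B-splines active on a cell sum to one and form a basis of these polynomials. Equivalence of norms on one cell, followed by scaling and summation, proves (i).

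Apply (A7) to $g(\cdot-y)$ and integrate over $y\in[0,1]$. This gives $g(0)=\int\tilde\Lambda(g(\cdot-y))M(y)\,dy$. Since $\int e^{-vy}M(y)\,dy=\{\sinh(v/2)/(v/2)\}^q$, we obtain
$$\sum_{a<q}\tilde\Lambda(x^a)\frac{v^a}{a!}=\Big\{\frac{v/2}{\sinh(v/2)}\Big\}^q+O(v^q).$$
Thus $\tilde\Lambda=\Lambda$ in degrees less than $q$, which proves (iii).

By (A7), the map $F\mapsto\sum_h\mathcal Q_h\psi_h$ reproduces polynomials of degree less than $q$. At a given point $x$, subtract from $F$ its Taylor polynomial of degree $q-1$. Only the centers with $|t_h-x|\le q\delta/2$ contribute, and there the $a$-th derivative of the remainder is $O(\delta^{q-a})$. This proves (ii). ∎

**Lemma 5.** If $w$ is real-rooted and $\deg w\le q-2$, then $\Lambda(w)$ and $\Lambda(xw)$ are not both zero.

*Proof.* Let $e=\deg w$. The polynomial $\Lambda((z-x)^{e+1})$ is a nonzero multiple of $\Omega^{(q-2-e)}(z)$. By Rolle's theorem, it has $e+1$ distinct real zeros. Hence the binary form
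$$f(y,z)=\Lambda\big((z-yx)^{e+1}\big)$$
is a product of pairwise nonproportional real linear forms.

For a form of degree at least two, this property passes to its derivative in any nonzero real direction, and that derivative is not the zero form. Indeed, change coordinates so that the direction is $\partial_z$, dehomogenize, and apply Rolle's theorem again.

The derivative $c_0\partial_z-c_1\partial_y$ brings down the factor $c_0+c_1x$ inside $\Lambda$. Apply one such derivative for each linear factor of $w$. We conclude that $\Lambda(w(x)(z-yx))=z\Lambda(w)-y\Lambda(xw)$ is a nonzero linear form. ∎
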